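# On the Equilibria that Gradient-Based Learning Avoids in Every Parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient play can avoid Nash equilibria and can be attracted to points that are not Nash. Being Nash does not depend on how the players parametrize their strategies, but being attracting does. We ask which critical points of a general-sum game become attracting when each player may choose their own coordinates.

For non-degenerate differential Nash equilibria of two-player games we give a complete answer. Such a point can be made attracting unless it has index −1, it is to second order a saddle of a weighted potential, or neither player ever responds positively to a subsidy. In these three cases it is avoided in every parametrization. Consequently, generic convex games have an equilibrium that can be made attracting if and only if the players do not have the same even dimension. We also classify almost all non-Nash critical points at which neither player's Hessian is Lorentzian, and give a condition under which the index alone decides in $n$-player games.

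## 1 Introduction

Learning agents rarely descend their costs in canonical coordinates. One policy can be described by a gain matrix, by a rescaled copy of it, or by the weights of a network, and each description has its own gradient. For a single agent this choice does not affect which non-degenerate critical points are attracting.

With several agents the situation is different. Mazumdar, Ratliff and Sastry [1] showed that a Nash equilibrium can be a strict saddle of gradient play, and hence almost surely avoided, and that non-Nash points can be attracting. They found avoided equilibria in up to a quarter of the linear quadratic games they sampled. Their comparison sets a coordinate-free notion, the Nash property, against one that depends on coordinates. It therefore leaves open whether a failure of learning is due to the game or to the way the game was written down. We ask:

> **Q1.** *Which Nash equilibria does gradient play avoid however the players parametrize their strategies?*
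>
> **Q2.** *Which non-Nash critical points attract gradient play in some parametrization?*

Both questions concern a search over positive definite matrices under a non-convex spectral constraint. We show that for two players this search can largely be replaced by a few sign tests on the game Jacobian and its inverse.

### 1.1 Related Work

The simplest change of coordinates is a change of learning rates. Chasnov et al. [3] determine its effect for two scalar players and give sufficient conditions in higher dimensions. In zero-sum games, a large ratio of learning rates stabilizes strict local minimax points [4, 5]. Section 5 gives an equilibrium that no pair of learning rates stabilizes but a change of coordinates does.

Dynamics with positive definite gains appear in Hopkins [6], and So and Ma [7] study mixed equilibria that are stable for *all* such gains. Two recent papers are closest to ours:

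- Mahesh, Zhang, Benjamin and Zardini [8] characterize when a metric that may couple the players can *destabilize* an attracting equilibrium. They record the determinant obstruction to stabilization and some restrictions on per-player metrics, but do not characterize stabilizability.
- The study [9] of linear quadratic games identifies two cases, locally monotone and potential-like, in which the metric has no effect on stability.

Our necessary conditions are of a classical kind. That stability restricts comparative statics is Samuelson's correspondence principle [10], and the role of the index is developed in [11]. Our sufficiency proofs build on the diagonal stabilization theorem of Fisher and Fuller [12, 13] and on Ballantine's work on products of positive definite matrices [14].

### 1.2 Contributions and Organization

Section 2 sets up the problem. Section 3 lists five obstructions and a way of constructing stabilizing coordinates. Section 4 shows that there are no other obstructions in the following settings:

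- every non-degenerate differential Nash equilibrium of a two-player game (Theorem 7), which leads to the dichotomy for convex games (Theorem 9);
- almost every critical point of a two-player game at which neither player's Hessian is Lorentzian (Theorem 10);
- almost every member of an open class of $n$-player equilibria (Theorem 12).

Section 5 works through an example, and Section 6 discusses what remains open. The longer proofs are in Appendix A.

## 2 Preliminaries

Player $i\in\{1,\dots,n\}$ chooses $x_i\in X_i=\mathbb R^{m_i}$ and has a $C^2$ cost $f_i$ on $X=X_1\oplus\dots\oplus X_n$. Let $m=\sum_i m_i$ and $\omega=(D_1f_1,\dots,D_nf_n)$. At a critical point, where $\omega(x^*)=0$, write $J=D\omega(x^*)$. Its diagonal blocks $A_i=D_i^2f_i(x^*)$ are symmetric. We call any real matrix with symmetric diagonal blocks a *game Jacobian*. Each one arises from a quadratic game.

**Definition 1** ([2]). A critical point is a *differential Nash equilibrium* if $A_i\succ0$ for all $i$. It is *non-degenerate* if $\det J\ne0$, and its *index* is then the sign of $\det J$.

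Suppose each player writes $x_i=\psi_i(\theta_i)$ for a smooth diffeomorphism $\psi_i$ and follows the gradient in $\theta_i$. Then

$$\dot x_i=-\Gamma_i\,D_if_i(x),\qquad \Gamma_i=D\psi_i\,D\psi_i^\top .$$

The linearization at $x^*$ is $-\Gamma J$, where $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_n)$ has symmetric positive definite blocks. We call such a $\Gamma$ *admissible*. Every admissible $\Gamma$ comes from a linear change of coordinates. Unequal learning rates and per-player natural gradients give linearizations of the same form.

**Definition 2.** A critical point, or its Jacobian, is *stabilizable* if for some admissible $\Gamma$ all eigenvalues of $\Gamma J$ have positive real part. It is *intrinsically avoided* if for every admissible $\Gamma$ some eigenvalue of $\Gamma J$ has negative real part.

By the stable manifold argument of [1], an intrinsically avoided point attracts only a null set of initial conditions in every parametrization.

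**Notation.** For a real square matrix $M$, not necessarily symmetric, put $M[v]=v^\top Mv$. Definiteness always refers to this quadratic form. We write $n_\pm(M)$ for the numbers of positive and negative eigenvalues of $M+M^\top$. A *positive direction* is a vector $v$ with $M[v]>0$. If $M$ is invertible, then $n_\pm(M^{-1})=n_\pm(M)$, because $M^{-1}[Mv]=M[v]$. If also $M\succeq0$, then $\det M>0$.

For a subspace $V$, let $M_V$ be the compression of $M$ to $V$. When $M_V$ is invertible, let $M/V$ be the Schur complement, a matrix on $V^\perp$. For invertible $M$,

$$\det M_V=\det M\cdot\det (M^{-1})_{V^\perp},\qquad (M/V)^{-1}=(M^{-1})_{V^\perp}.\tag{1}$$

For two players we write, whenever the inverses exist,

$$J=\begin{bmatrix}A_1&B\\ C&A_2\end{bmatrix},\qquad J^{-1}=\begin{bmatrix}K_1&K_{12}\\ K_{21}&K_2\end{bmatrix},\qquad S=A_1-BA_2^{-1}C=K_1^{-1}.$$

The blocks $K_i$ have an economic meaning. If player $i$ receives a subsidy $t\,v^\top x_i$, the critical point moves so that $\frac{d}{dt}v^\top x_i=K_i[v]$ at $t=0$. Thus $K_i\preceq0$ says that, to first order, no subsidy to player $i$ increases the subsidized activity.

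## 3 Linking Stabilizability and the Game Jacobian

### 3.1 Obstructions

Let $n=2$, let $J$ be invertible, and write $\Lambda=\operatorname{diag}(\lambda_1I,\lambda_2I)$. Consider the following conditions.

- **(O1)** $\det J<0$.
- **(O2)** $K_1\preceq0$ and $K_2\preceq0$.
- **(O3)** $A_1\preceq0$ and $A_2\preceq0$.
- **(O4)** $\Lambda J\succeq0$ for some weights with $\lambda_1\lambda_2<0$.
- **(O5)** $\Lambda J$ is symmetric and not positive definite for some $\lambda_1,\lambda_2>0$.

Condition (O4) is Rosen's weighted monotonicity [15] with one weight reversed. Condition (O5) says that the game has a weighted potential to second order and that $x^*$ does not minimize it.

**Proposition 3.** *Each of (O1)–(O5) rules out stabilizability. At a differential Nash equilibrium, (O3) and (O4) cannot hold, and each of the other three implies intrinsic avoidance.*

*Proof.* Fix an admissible $\Gamma$. Under (O1), $\Gamma J$ has negative determinant and hence a negative eigenvalue. Under (O5), $\Gamma J=(\Gamma\Lambda^{-1})(\Lambda J)$ has a negative eigenvalue by Sylvester's law of inertia. Under (O3), $\operatorname{tr}\Gamma J\le0$.

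Under (O2), $\operatorname{tr}(\Gamma J)^{-1}=\sum_i\operatorname{tr}(K_i\Gamma_i^{-1})\le0$. The real parts of an eigenvalue and of its reciprocal have the same sign, so these real parts are not all positive. At a differential Nash equilibrium $\operatorname{tr}\Gamma J>0$, so one real part is positive and another must be negative.

Under (O4), the indefinite form $(\Lambda\Gamma^{-1})[z]$ has derivative $-2(\Lambda J)[z]\le0$ along $\dot z=-\Gamma Jz$. A solution on which it starts negative cannot tend to zero.

Finally, (O3) and (O4) each force some $A_i\preceq0$. ∎

### 3.2 Positive Flags

A *product subspace* is a direct sum of subspaces of the $X_i$.

**Definition 4.** A *positive flag* for a matrix $M$ on $X$ is a chain of product subspaces $V_1\subset\dots\subset V_m=X$ with $\dim V_k=k$ and $\det M_{V_k}>0$ for all $k$.

Having a positive flag is an open condition, and every positive definite matrix has one.

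**Lemma 5.** *Let $M$ be invertible and let $V$ be a product subspace.*

*(a) If $M$ has a positive flag, then $\Gamma M$ has real positive eigenvalues for some admissible $\Gamma$.*

*(b) $M$ has a positive flag if and only if $M^{-1}$ does.*

*(c) If $M_V$ has a positive flag, and so does $M/V$ or $(M^{-1})_{V^\perp}$, then $M$ has one.*

*Proof.* The Fisher–Fuller theorem [12, 13] states that a real matrix with positive leading principal minors has real positive eigenvalues after multiplication by a suitable positive diagonal matrix. Apply it in an orthonormal basis adapted to the flag. Each basis vector belongs to one player, so the diagonal matrix is admissible. This proves (a).

By (1), taking orthogonal complements turns a positive flag for $M$ into one for $M^{-1}$, which gives (b). For (c), extend the flag in $V$ by the spaces $V\oplus W$, where $W$ runs through the flag for $M/V$, and use $\det M_{V\oplus W}=\det M_V\det(M/V)_W$. ∎

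The next lemma concerns a single block, in which every subspace is allowed. It is essentially contained in Ballantine's description of products of three positive definite matrices [14]. We include a proof in Appendix A.1.

**Lemma 6.** *A non-symmetric real matrix with positive determinant and a positive direction has a positive flag.*

A player's own Hessian is symmetric, so Lemma 6 never applies to it. However, the Jacobian that the player faces after some of the opponent's coordinates have adjusted is in general not symmetric. All our constructions exploit this.

## 4 Stabilizability of Gradient-Based Learning

### 4.1 Nash Equilibria of Two-Player Games

Our first result answers **Q1** for two players, with no genericity assumption.

**Theorem 7.** *Let $x^*$ be a non-degenerate differential Nash equilibrium of a two-player game. If (O1), (O2) or (O5) holds, then $x^*$ is intrinsically avoided. Otherwise $J$ has a positive flag and $x^*$ is stabilizable.*

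*Proof sketch.* We may assume that $K_1$ has a positive direction. If $K_1$ is non-symmetric or positive definite, we let player 2 adjust first and apply Lemmas 5 and 6. Otherwise we hold back one direction $\xi$ of player 1, chosen close to the cone $K_1[\xi]=0$. This adds a large rank-one term to $K_2$. Unless (O5) holds, that term can be made to supply both a positive direction and asymmetry. The full proof is in Appendix A.2.

**Corollary 8.** *Suppose that $m_1\ne m_2$, or that $m_1=m_2$ is odd. A non-degenerate differential Nash equilibrium at which (O5) fails is stabilizable if and only if its index is $+1$.*

*Proof.* We show that (O2) and $\det J>0$ together force $m_1=m_2$ to be even. The matrix $S\preceq0$ agrees with $A_1\succ0$ on $\ker C$, so $C$ is injective and $m_1\le m_2$. By symmetry $m_1=m_2$. By (1), $\det K_1=\det A_2/\det J>0$, and $K_1\preceq0$ then makes $m_1$ even. ∎

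#### 4.1.1 Implications for Convex Games

Consider games on a product of two closed unit balls, with the $C^2$ topology. Call such a game *convex* if $D_i^2f_i\succ0$ everywhere and $x_i^\top D_if_i>0$ whenever $\|x_i\|=1$. The Nash equilibria of a convex game are interior and global, and they are exactly the zeros of $\omega$.

**Theorem 9.**

*(a) Suppose that $m_1\neq m_2$, or that $m_1=m_2$ is odd. For an open dense set of convex games, the number of Nash equilibria is odd, say $2k+1$. One pair of parametrizations makes $k+1$ of them attracting simultaneously, and the other $k$ are intrinsically avoided.*

*(b) Suppose that $m_1=m_2$ is even. There is a non-empty open set of convex games whose Nash equilibrium is unique and intrinsically avoided.*

*Proof.* (a) Consider the games satisfying three conditions:

- all zeros of $\omega$ are non-degenerate;
- distinct zeros differ in both players' coordinates;
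- if $m_1m_2>1$, then $B^\top$ and $C$ are linearly independent at each zero.

These games form an open set. It is dense: by Sard's theorem, small linear terms added to the costs give the first condition, and linear and bilinear terms cut off near each zero give the other two.

The boundary condition makes $\omega$ homotopic to the identity through fields with no zero on the boundary. The indices therefore sum to one, so $k+1$ zeros have index $+1$ and $k$ have index $-1$. The latter are intrinsically avoided. At the former, (O5) fails: by the third condition if $m_1m_2>1$, and because $\det J>0$ otherwise. Corollary 8 gives a stabilizing $\Gamma$ at each of them. Let $\psi_i$ be a diffeomorphism of the ball that fixes the $i$-th coordinate of each such zero and has derivative $\Gamma_i^{1/2}$ there.

(b) Identify each $X_i$ with $\mathbb C^{m_1/2}$. Put $\sigma(z)=z/\sqrt{1+9\|z\|^2}$ and $\mu=2+\mathrm i$, and let

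$$f_1=\tfrac12\|x_1-\mu\,\sigma(x_2)\|^2,\qquad f_2=\tfrac12\|x_2-\sigma(x_1)\|^2 .$$

This game is convex, since $\|\sigma\|<1/3$ and $|\mu|<3$. At a zero of $\omega$ we have $x_1=t\mu x_1$ for some $t>0$, so the origin is the only zero. There $K_1=K_2=(1-\mu)^{-1}$, whose symmetric part is $-\frac12I$. Both uniqueness and (O2) persist under small perturbations of the costs. ∎

### 4.2 Non-Nash Critical Points

We turn to **Q2**. Call a symmetric matrix *Lorentzian* if $\min(n_+,n_-)=1$.

**Theorem 10.** *For all $m_1,m_2$ there is a closed null set of two-player game Jacobians outside of which the following holds. If neither $A_1$ nor $A_2$ is Lorentzian, then these are equivalent:*

*(i) $J$ is stabilizable;*

*(ii) $J$ has a positive flag;*

*(iii) none of (O1)–(O4) holds.*

The proof is in Appendix A.3. The theorem shows how little attraction says about the Nash property. Suppose that each $A_i$ has at least two eigenvalues of each sign and that some subsidy has a positive effect. Then almost every such point of index $+1$ is attracting in suitable coordinates, however many profitable deviations the players have and however weak their coupling is.

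The hypothesis on the Hessians cannot be removed.

**Proposition 11.** *For $m_1=1$ and $m_2=2$ there is a non-empty open set of intrinsically avoided game Jacobians that satisfy none of (O1)–(O4).*

*Proof.* Take $J$ near

$$\begin{bmatrix}-2&1&0\\1&-2&0\\0&0&1\end{bmatrix}.$$

Then $\det J>0$, $A_2$ is indefinite and $K_2$ has a positive direction, so (O1)–(O4) fail. By compactness, $(Bv)(v^\top C)>0$ for all unit vectors $v$ with $A_2[v]\le0$.

Given $\Gamma$, choose $s>0$ so that $A_2+s\Gamma_2^{-1}$ is positive semidefinite of rank one, with unit null vector $v$. Then $A_2[v]<0$, and $\det(J+s\Gamma^{-1})$ is a negative multiple of $(Bv)(v^\top C)$. This determinant is positive for large $s$, so $\Gamma J$ has a negative eigenvalue. ∎

### 4.3 Games with $n$ Players

Let $J^{(k)}$ be the compression of $J$ to the first $k$ players, and let $S_k$ be the Schur complement of $J^{(k-1)}$ in $J^{(k)}$. This is the Jacobian that player $k$ faces once the earlier players have adjusted.

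**Theorem 12.** *Outside a closed null set of $n$-player game Jacobians, the following holds. If $A_1\succ0$ and $n_\pm(S_k)\ge3$ for $k=2,\dots,n$, then $J$ is stabilizable if and only if $\det J>0$.*

The hypothesis concerns only six eigenvalues per player, whatever the dimensions and the number of players. The proof is in Appendix A.4.

## 5 A Saddle Point Nash Equilibrium in a Quadratic Game

Let $m_1=m_2=2$ and

$$f_1=\tfrac12\|x_1\|^2+x_1^\top\begin{bmatrix}2&3\\0&2\end{bmatrix}x_2,\qquad f_2=\tfrac12\|x_2\|^2+x_1^\top x_2 .$$

The origin is the unique Nash equilibrium. With learning rates $\gamma_1,\gamma_2>0$, the eigenvalues of $\Gamma J$ are the roots of $(\lambda-\gamma_1)(\lambda-\gamma_2)=2\gamma_1\gamma_2$. One root is negative, so the equilibrium is avoided for all learning rates.

On the other hand, $\det J=1$, $S[(1,-1)]=1$, and $C$ is not a multiple of $B^\top$. By Theorem 7 the equilibrium is stabilizable. Indeed,

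$$\Gamma_1=\begin{bmatrix}4&-3\\-3&4\end{bmatrix},\qquad \Gamma_2=30I$$

give $\det(sI+\Gamma J)=s^4+68s^3+1177s^2+480s+6300$. This polynomial satisfies the Routh–Hurwitz criterion, since $68\cdot1177\cdot480>480^2+68^2\cdot6300$.

## 6 Discussion and Future Directions

### 6.1 Links with Prior Work

The avoided equilibria of [1] are of two kinds: some are artifacts of the coordinates, and the rest are avoided because of the game itself. For two players, Theorem 7 tells them apart. The linear quadratic games sampled in [1] have $m_1=m_2=2$, the smallest case in which the index does not generically decide. We have not measured how often (O2) occurs in that sample.

Hart and Mas-Colell [16] show that no single uncoupled dynamic converges to Nash equilibrium in all games. Theorem 9(b) concerns a narrower class of dynamics, but it allows them to be designed with full knowledge of the game. Dynamics with auxiliary states, such as those of Toonsi and Shamma [17], lie outside this class.

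### 6.2 Open Questions

We have not classified the critical points with a Lorentzian Hessian, where Proposition 11 shows that further obstructions appear. For three or more players we cover only the class in Theorem 12. Our stabilizing coordinates also act locally, depend on the game, and may be badly conditioned. It would be useful to bound their condition number in terms of the distance to the obstructions, and to know whether players can learn them.

## Appendix A. Proofs of the Main Results

We use four elementary facts.

- **(F1)** If $b,c$ are non-zero and not positive multiples of each other, then $(b^\top e)(c^\top e)<0$ for some $e$. Hence $M-cb^\top/\varepsilon$ has a positive direction for small $\varepsilon>0$, and it is indefinite if $b,c$ are independent. This holds uniformly under small changes of $M,b,c$.
- **(F2)** If $Nz=0$ and $N^\top z\ne0$, then $N$ and all nearby matrices are non-symmetric and indefinite. Indeed, $N[\cdot]$ vanishes at $z$ and has non-zero gradient there.
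- **(F3)** If $M$ has a positive direction $w$ and $M[z]=0$, then $z$ is a limit of positive directions, namely $z+tw$ for one sign of $t$.
- **(F4)** A quadratic form that vanishes on the zero set of an indefinite quadratic form is a multiple of it.

For a vector or subspace inside one $X_i$, orthogonal complements are taken in $X_i$.

### A.1 Proofs on Positive Flags

*Proof of Lemma 6.* We use induction on the size $d$ of the matrix $M$. The case $d=2$ is immediate, so let $d\ge3$.

We first find a positive direction $u$ lying in a plane on which $M$ has positive determinant. If $n_+(M)\ge2$, take a positive definite plane. If $n_+(M)=1$, we claim that there is $z\neq0$ with $M[z]=0$ such that $Mz$ is not a positive multiple of $M^\top z$.

If $M+M^\top$ is singular, take $z$ in its kernel. Otherwise each half of the cone $\{z\ne0:M[z]=0\}$ is connected and spans $\mathbb R^d$. If the claim failed, such a half would consist of eigenvectors of $M^{-\top}M$ with one positive eigenvalue $\theta$. Then $M=\theta M^\top$, so $\theta=1$ and $M$ is symmetric. This proves the claim.

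By (F1) there is $e$ for which the determinant of $M$ on the pair $(z,e)$, namely $-(e^\top Mz)(z^\top Me)$, is positive. By (F3) we can move $z$ to the required $u$.

The set of such $u$ is open. For each of them, $M/\langle u\rangle$ has positive determinant and a positive direction. Its inverse $(M^{-1})_{u^\perp}$ is non-symmetric for generic $u$, because $d-1\ge2$. The induction hypothesis and Lemma 5(c) finish the proof. ∎

The next lemma lets one block absorb a single direction of another player.

**Lemma 13.** *Let $L=\begin{bmatrix}a&b^\top\\c&M\end{bmatrix}$ act on $\mathbb R\oplus\mathbb R^q$, where $q\ge3$.*

*(a) Suppose that $\det L>0$, $b\ne0$, and $M$ is indefinite on $b^\perp$. Then $L$ has a positive flag after an arbitrarily small change of $a$ and $c$.*

*(b) Suppose that $\det L=0$, $M$ is symmetric and invertible, $b$ and $c$ are independent, and $M^{-1}[b]>0$. Then every matrix near $L$ with positive determinant has a positive flag.*

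*Proof.* Let $u$ span the first summand. In both parts the flag begins with $\langle v\rangle\subset\langle u,v\rangle$ for some $v\in\mathbb R^q$. The corresponding minors are $M[v]$ and

$$\Phi(v)=aM[v]-(b^\top v)(c^\top v).$$

By Lemmas 5 and 6, it suffices to make both positive while $N=L/\langle u,v\rangle$ is non-symmetric and has a positive direction.

(a) Choose $v_0\in b^\perp$ with $M[v_0]=0$ and $(M+M^\top)v_0\notin\mathbb Rb$. This is possible because $M$ is indefinite on $b^\perp$. Since $L$ is invertible, $Mv_0\ne0$. Perturb $a$ and $c$ so that:

- $a\neq0$ and $t=c^\top v_0\ne0$;
- $M-cb^\top/a$ is non-symmetric;
- $Mv_0$ and $aM^\top v_0-tb$ are independent.

The last condition fails for at most one value of $t$. Otherwise $b$ and $M^\top v_0$ would both be multiples of $Mv_0$, contrary to the choice of $v_0$.

For $e\in\mathbb R^q$, the determinant of $L$ on the triple $(u,v_0,e)$ is

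$$-(e^\top Mv_0)\;e^\top(aM^\top v_0-tb),$$

which is positive for some $e$. The functions $M[\cdot]$ and $\Phi$ vanish at $v_0$, with independent gradients $(M+M^\top)v_0$ and $a(M+M^\top)v_0-tb$. Both are therefore positive on an open set of vectors $v$ accumulating at $v_0$. For such $v$ near $v_0$, the vector $e$ gives a positive direction of $N$. Finally, $N^{-1}$ is the compression of $(M-cb^\top/a)^{-1}$ to $v^\perp$, which is non-symmetric for generic $v$.

(b) Here $a=b^\top M^{-1}c$. At $v_0=M^{-1}b$ we have $M[v_0]>0$, $\Phi(v_0)=0$, and $\nabla\Phi(v_0)=ab-M[v_0]c\ne0$. So there is $v$ outside the span of $M^{-1}b$ and $M^{-1}c$ with $M[v]>0$ and $\Phi(v)>0$.

The kernels of $L$ and $L^\top$ are spanned by $(1,-M^{-1}c)$ and $(1,-M^{-1}b)$. Their projections to $\langle u,v\rangle^\perp$ are the kernels of $N$ and $N^\top$, and they are distinct lines. By (F2), the required properties hold for all matrices near $L$. ∎

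### A.2 Proof of Theorem 7

By Proposition 3, we may assume that (O1), (O2) and (O5) fail. After exchanging the players if necessary, $K_1$ has a positive direction. Also $\det K_1=\det A_2/\det J>0$. If $K_1$ is non-symmetric or positive definite, it has a positive flag, and Lemma 5(c) with $V=X_2$ completes the proof.

Otherwise $S=K_1^{-1}$ is symmetric and indefinite with positive determinant. Hence $n_-(S)\ge2$ and $m_1\ge3$. Since $S$ is positive definite on $\ker B^\top$, we have $\operatorname{rank}B\ge2$. For symmetric $Z$ define

$$\ell(Z)=CZB-(CZB)^\top .$$

Then $\ell(xx^\top)=0$ exactly when $Cx$ and $B^\top x$ are dependent.

**Step 1: $\ell\ne0$.** Otherwise $Cx$ and $B^\top x$ are dependent for every $x$. As $\operatorname{rank}B\ge2$, this forces $C=\lambda B^\top$. If $\lambda\le0$, then $S\succ0$. If $\lambda>0$, then (O5) holds with weights $(\lambda,1)$. Both are excluded.

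**Step 2: there is $x_0$ with $S[x_0]=0$ such that $Cx_0$ and $B^\top x_0$ are non-zero and not positive multiples of each other.** This is clear if $\ell(xx^\top)\neq0$ at some zero $x$ of $S[\cdot]$. Otherwise (F4) gives $\ell(xx^\top)=S[x]\,\Omega$ for a fixed $\Omega\ne0$.

When $S[x]\ne0$, the range of $\Omega$ is the span of $Cx$ and $B^\top x$. So $C$ and $B^\top$ map into one plane. Since $m_1\ge3$, there is $x_0\ne0$ with $Cx_0=-B^\top x_0$, and then $S[x_0]=0$. If $Cx_0=0$, then $\ell(x_0x^\top+xx_0^\top)=0$ for all $x$, which gives $Sx_0=0$. This is impossible, so $x_0$ is as required.

**Step 3: the flag.** Take $x$ near $x_0$ with $S[x]>0$, and put $\xi=Sx$ and $V=\xi^\perp\oplus X_2$. Since $K_1[\xi]=S[x]$, identity (1) gives $\det J_V>0$. It also shows that the second diagonal block of $(J_V)^{-1}$ is

$$K_2'=K_2-\frac{K_{21}\xi\,\xi^\top K_{12}}{K_1[\xi]}.\tag{2}$$

Substituting the block inverse formulas,

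$$A_2K_2'A_2=A_2+C\Big(S^{-1}-\frac{xx^\top}{S[x]}\Big)B .$$

By Step 2, (F1) and (F3), $K_2'$ has a positive direction for a non-empty open set of such $x$. Suppose it were symmetric for all of them. Then $\ell(xx^\top)=S[x]\,\ell(S^{-1})$ identically, so $\ell(Z)=\operatorname{tr}(SZ)\,\ell(S^{-1})$ for all symmetric $Z$. Taking $Z=S^{-1}$ gives $\ell(S^{-1})=0$. Hence $\ell=0$, contradicting Step 1.

So we may take $K_2'$ non-symmetric. Its determinant is $\det(A_1)_{\xi^\perp}/\det J_V>0$, and Lemma 6 gives it a positive flag. Since $(A_1)_{\xi^\perp}\succ0$, Lemma 5(c) gives a positive flag for $J_V$. Appending $X$ gives one for $J$. ∎

### A.3 Proof of Theorem 10

Let $\mathcal F$ be the set of game Jacobians with a positive flag. It is open, and it is semialgebraic by the Tarski–Seidenberg theorem. The boundary of a semialgebraic set has measure zero [18]. It therefore suffices to show that $J$ lies in the closure $\overline{\mathcal F}$, and we may perturb $J$ along the way. Each perturbation is taken small enough to preserve the open conditions already obtained.

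**Lemma 14.** *Let $\det J>0$ and let $A_2$ be invertible. Then $J\in\overline{\mathcal F}$ in each of the following cases:*

*(a) $A_2\succ0$, and $K_1$ has a positive direction;*

*(b) $n_\pm(A_2)\ge2$, and either $K_1\succ0$ or $m_1=1$;*

*(c) $n_+(A_2)\ge1$, $n_-(A_2)\ge2$, and $K_1$ is indefinite.*

*The same holds with the players exchanged.*

*Proof.* (a) We have $\det K_1>0$. If $m_1\ge2$, perturb $B$ and $C$ to make $K_1$ non-symmetric. Then $K_1$ has a positive flag, and Lemma 5(c) applies.

For the other cases, take a unit vector $u\in X_1$. Put $b=B^\top u$ and $c=Cu$, and let $L$ be the compression of $J$ to $\langle u\rangle\oplus X_2$. Then

$$\det L=\det A_2\cdot S[u]=\det J\cdot\det(K_1)_{u^\perp}.$$

By Lemma 5(c), it suffices to give positive flags for $L$ and $(K_1)_{u^\perp}$.

(b) Take any $u$, and perturb so that $b\ne0$. The matrix $(K_1)_{u^\perp}$ is positive definite or empty, so $\det L>0$. Since $A_2$ is indefinite on every hyperplane, Lemma 13(a) applies.

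(c) Take $u$ with $S[u]=0$. Perturb $B$ and $C$ so that $b,c$ are independent, $A_2^{-1}[b]\neq0$, and $(S-S^\top)u\ne0$. A small symmetric change of $A_1$ adds the same arbitrary small vector to $Su$ and $S^\top u$. Use it to restore $S[u]=0$ and, if $m_1\ge3$, to make $Su$ and $S^\top u$ independent.

If $m_1\ge3$, then $Su$ is annihilated by $(K_1)_{u^\perp}$ but not by its transpose, so (F2) applies. Now change $A_1[u]$ slightly to make $\det L>0$. Then $(K_1)_{u^\perp}$ has positive determinant. It has a positive flag, trivially if $m_1=2$ and by Lemma 6 otherwise.

If $A_2^{-1}[b]>0$, Lemma 13(b) gives a positive flag for $L$. If $A_2^{-1}[b]<0$, then on $b^\perp$ the form $A_2$ has $n_+(A_2)$ positive and $n_-(A_2)-1$ negative eigenvalues. It is thus indefinite there, and Lemma 13(a) applies. ∎

**Lemma 15.** *Let $\det J>0$, let $0\neq U\subseteq X_1$ satisfy $(A_1)_U\succ0$, and put $T_U=J_{U\oplus X_2}/U$. Suppose that $T_U$ has positive determinant and a positive direction, and that $(K_1)_{U^\perp}$ is empty or has a positive direction. Then $J\in\overline{\mathcal F}$.*

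*Proof.* By (1), $(K_1)_{U^\perp}$ has positive determinant. After a generic perturbation of $J$, each of $T_U$ and $(K_1)_{U^\perp}$ is non-symmetric if its size is at least two. Apply Lemma 6 to these matrices, and then Lemma 5(c) twice. ∎

*Proof of Theorem 10.* Lemma 5 and Proposition 3 give (ii)⇒(i)⇒(iii). For (iii)⇒(ii), discard the boundary of $\mathcal F$. After also discarding a proper algebraic subset, we may assume the following, together with the same statements for the exchanged players.

- **(G1)** $J$, $A_1$ and $K_1+K_1^\top$ are invertible, and $B\ne0$.
- **(G2)** If $m_1,m_2\ge2$, the map $\xi\mapsto K_{21}\xi\wedge K_{12}^\top\xi$ is not of the form $K_1[\xi]\,\Omega$.

To see that (G2) is generic, take $A_i=I$, $B=e_1e_2^\top$ and $C=e_1e_1^\top$. Then $K_1=I$ and the map is $\xi_1^2\,e_1\wedge e_2$.

Assume (iii). Then some $A_i$ and some $K_j$ have positive directions. If this happens with $i\ne j$, Lemma 14 applies, because $A_i$ is not Lorentzian. So we may assume that $A_1$ and $K_1$ have positive directions, while $A_2\prec0$ and $K_2\prec0$. From $\det K_2=\det A_1/\det J$ we get

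$$n_-(A_1)\equiv m_2\pmod 2.\tag{3}$$

If $m_2=1$, then $A_1$ is indefinite, and Lemma 14(b) applies with the players exchanged. From now on let $m_2\ge2$.

**Case 1: $K_1\succ0$.** By (1), $J$ has positive determinant on $\langle u\rangle\oplus X_2$ for every non-zero $u\in X_1$. By Lemma 15, it suffices to find $u$ with $A_1[u]>0$ such that

$$T_{\langle u\rangle}=A_2-\frac{Cu\,u^\top B}{A_1[u]}$$

has a positive direction.

If $A_1$ is indefinite, take $u_0\ne0$ with $A_1[u_0]=0$. Perturb $B$ and $C$ so that $B^\top u_0$ and $Cu_0$ are independent, and apply (F3) and (F1).

If $A_1\succ0$, consider the quadratic forms

$$Q_1(u,v)=A_1[u]+u^\top Bv,\qquad Q_2(u,v)=v^\top Cu+A_2[v].$$

Yuan's lemma [19] states that if the maximum of two real quadratic forms is everywhere non-negative, then some convex combination of them is positive semidefinite. No convex combination of $Q_1$ and $-Q_2$ is positive semidefinite, since that would give (O4), $B=0$ or $C=0$. So $Q_1<0<Q_2$ at some $(u,v)$. There

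$$-u^\top Bv>A_1[u]>0,\qquad v^\top Cu>-A_2[v]>0 .$$

Multiplying these inequalities gives $T_{\langle u\rangle}[v]>0$.

**Case 2: $K_1$ is indefinite.** By (G2) and (F4), there is $\xi_0$ with $K_1[\xi_0]=0$ for which $K_{21}\xi_0$ and $K_{12}^\top\xi_0$ are independent. Choose $\xi$ near $\xi_0$ such that $K_1[\xi]>0$ and $A'=(A_1)_{\xi^\perp}$ is invertible. Put $V=\xi^\perp\oplus X_2$. Then $\det J_V>0$, and the block $K_2'$ in (2) is indefinite by (F1).

The matrix $A'$ has a positive direction, since either $A_1\succ0$ or $n_+(A_1)\ge2$. If $n_-(A')\ne1$, apply Lemma 14(a) or (c) to $J_V$ with the players exchanged. Small perturbations of $J_V$ extend to $J$, so $J\in\overline{\mathcal F}$.

Suppose finally that $n_-(A')=1$. Then $n_-(A_1)=2$ and $n_+(A')\ge2$. By (3), $m_2$ is even, so $\det A_2>0$. For every $U\subseteq\xi^\perp$ with $(A_1)_U\succ0$, the vector $\xi$ is a positive direction of $(K_1)_{U^\perp}$, and

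$$\det(A_1)_U\,\det T_U=\det A_2\,\det S_U .$$

By Lemma 15, it suffices to find such a $U$ with $\det S_U>0$ and $T_U$ indefinite.

Choose a plane $P\subseteq\xi^\perp$ on which $A_1$ is positive semidefinite of rank one, with unit null vector $u_0$. Perturb $B$ and $C$ so that $S[u_0]\neq0$ and $B^\top u_0,Cu_0$ are independent.

- If $S[u_0]>0$, take $U=\langle u_0\rangle$. If $\det S_P>0$, take $U=P$. In either case replace $A_1$ by $A_1+\varepsilon I$. Then $T_U=-Cu_0u_0^\top B/\varepsilon+O(1)$, which is indefinite for small $\varepsilon>0$.
- Otherwise $S_P$ is not definite, so $S[u]=0$ for some unit vector $u\in P$. This $u$ is not parallel to $u_0$, so $A_1[u]>0$. Perturb $B$ and $C$ so that $B^\top u$ and $Cu$ are independent, adjusting $A_1[u]$ to keep $S[u]=0$. Then $A_2^{-1}Cu$ is annihilated by $T_{\langle u\rangle}$ but not by its transpose. Increase $A_1[u]$ slightly. Now $S[u]>0$, and $T_{\langle u\rangle}$ is indefinite by (F2). Take $U=\langle u\rangle$. ∎

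### A.4 Proof of Theorem 12

Stabilizability implies $\det J>0$. For the converse, we may assume that every $J^{(k)}$ is invertible, and as in A.3 it suffices to show that $J\in\overline{\mathcal F}$.

Let $X^{(k)}=X_1\oplus\dots\oplus X_k$. We show by induction on $k$ that, after an arbitrarily small perturbation, $J_V$ has a positive flag, where $V=X^{(k)}$ if $\det J^{(k)}>0$ and $V$ is some product hyperplane of $X^{(k)}$ otherwise. This holds for $k=1$, and the case $k=n$ is the theorem.

Assume the claim for $k$. If $\det J^{(k+1)}>0$, put $W=X_{k+1}$. Otherwise put $W=\eta^\perp$, where $\eta\in X_{k+1}$ satisfies $S_{k+1}^{-1}[\eta]<0$. By (1), $J$ has positive determinant on $V'=X^{(k)}\oplus W$. By Lemma 5(c), it suffices to give a positive flag for $L=J_{V'}/V$, whose determinant is positive.

If $V=X^{(k)}$, then $L=(S_{k+1})_W$. This matrix has a positive direction and is non-symmetric after a perturbation, so Lemma 6 applies.

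If $V$ is a hyperplane of $X^{(k)}$, then $L$ has the form in Lemma 13, with $a\neq0$ and $M-cb^\top/a=(S_{k+1})_W$. We can vary $a,b,c$ freely by varying the corresponding entries of $J$, so we may assume $b\ne0$. The quadratic forms of $M$ and $S_{k+1}$ agree on $W\cap b^\perp$, which has codimension at most two in $X_{k+1}$. Since $n_\pm(S_{k+1})\ge3$, they are indefinite there, and Lemma 13(a) applies. ∎
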